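# Gradient, Hessian and Higher Derivatives of Joint Probability Functions from Smoothness in Thresholds and Sample Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Pathwise formulas for the gradient and Hessian of a joint probability function usually assume that conditional expectations of sample derivatives are regular. We obtain derivatives without such assumptions. Suppose the probability is $C^s$ in each threshold, uniformly in the decision and the other thresholds, and the $C^{r-1}$ norms of the sample gradients have tails $O(t^{-q})$. Here $s,r>1$ are non-integers and $1<q\le\infty$. We prove that the probability is locally $C^\sigma$ in the decision for every non-integer $\sigma\le\sigma^*$, where

$$\frac1{\sigma^*}=\max\left\{\frac1s+\frac1q,\ \frac1r\left(1+\frac1{sq}\right)\right\}.$$

This exponent is optimal for every $(s,r,q)$ and does not depend on the number of constraints. Each derivative of order $k<\sigma^*$ has a pathwise formula, valid in the sense of distributions in the thresholds, and a consistent Monte Carlo estimator.

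## 1 Introduction

A joint chance constrained program has the form

$$\min_{x} f(x)\quad\text{subject to}\quad h(x)=\Pr\{c_1(x,\xi)\ge0,\ldots,c_m(x,\xi)\ge0\}\ge1-\alpha, \tag{1}$$

where $x\in\mathbb R^d$ is the decision and $\xi$ is random (see Prékopa 2003). Nonlinear programming methods for (1) need derivatives of $h$. Hong and Jiang (2017) derived the formula

$$\nabla h(x)=\sum_{i=1}^m f_{c_i}(0)\,\mathrm E\Big[\nabla_xc_i\prod_{j\ne i}1_{\{c_j\ge0\}}\,\Big|\,c_i=0\Big], \tag{2}$$

where $f_{c_i}$ is the density of $c_i(x,\xi)$, and a similar formula for $\nabla^2h(x)$. Their results suit simulation models, since $\xi$ need not have a density and the constraints need not be smooth in $\xi$.

Three issues limit these results. First, they assume continuity or differentiability of conditional expectations of sample derivatives, which the authors acknowledge to be hard to check. Second, a footnote assumes that differentiations in the decision and in the thresholds can be interchanged. This is a real restriction: in Section 4.2, all their numbered assumptions hold and $h$ has a kink. Third, the gradient needs $m$ moments, the Hessian needs $m+1$, and higher derivatives are not treated.

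One line of work avoids the first two issues by imposing structure on $\xi$. The surface integrals of Uryasev (1994) and the generalized likelihood ratios of Peng et al. (2018) use a density for $\xi$ and differentiability in $\xi$. Gaussian and related laws are treated by Henrion and Römisch (2010), van Ackooij and Henrion (2014) and Hantoute et al. (2019), and at second order by van Ackooij and Malick (2017). Recently, van Ackooij et al. (2026) gave conditions for a Lipschitz gradient with differentiable constraint mappings and continuous distributions.

A second line of work retains the conditional expectations. It includes Hong (2009) and Hong and Liu (2010) and, for higher derivatives in linear portfolios, Gouriéroux et al. (2000) and Martin and Wilde (2002).

We keep the general setting of Hong and Jiang and study

$$H(x,y)=\Pr\{c(x,\xi)+y\ge0\},\qquad h(x)=H(x,0),$$

where $c=(c_1,\ldots,c_m)$ and inequalities are componentwise. Smoothness of $H$ in the thresholds $y$ concerns only the law of $c(x,\xi)$ at each fixed $x$. We show that smooth sample paths transfer this smoothness to $x$. Under the two hypotheses in the abstract (Assumptions A and B below), our contributions are these.

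1. The function $H$ is locally $C^\sigma$ in $(x,y)$ for every non-integer $\sigma\le\sigma^*$ (Theorem 1). In particular, $h$ has a Hölder continuous Hessian if $1/s+1/q<1/2$ and $r>2+2/(sq)$, whatever the value of $m$.
2. The exponent is optimal. The hypotheses guarantee a $k$th derivative if and only if $k<\sigma^*$ (Theorem 2).
3. Every derivative of order $k<\sigma^*$ has a distributional closed form (Theorem 3) and a consistent estimator (Theorem 5). If $\sigma^*>1$, and $q>2$ or $m=1$, the continuity needed to read (2) term by term follows from the hypotheses (Theorem 4).

Our hypotheses and those of Hong and Jiang are not nested. We drop their conditions on conditional expectations, their interchange assumption and all moments of $c$ itself. In return we need Hölder smoothness above order $k$, uniformly in $x$, and for small $m$ we may need more moments of the sample derivatives. Theorem 2 shows that this margin cannot be reduced in these scales.

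The closest precedent we know is in tomography. For the Radon transform of a compactly supported function, the Sobolev norm in the offset controls the Sobolev norm in the direction (Natterer 1986, Section II.5). This is an $L^2$ analogue of our case of one constraint that is linear in a bounded $\xi$. Our proof uses Bernstein's method of deducing smoothness from approximation rates. Bally and Caramellino (2017) use a related balancing argument for the regularity of probability laws. We are not aware of an earlier transfer theorem for nonlinear joint constraints, or of the exponent $\sigma^*$.

Section 2 determines the smoothness of $H$. Section 3 gives the closed forms and the estimator, Section 4 contains examples, and Section 5 concludes.

## 2 Analysis of Smoothness

### 2.1 Background

The results are local, so let $X\subset\mathbb R^d$ be a bounded open box and let $Y=(-\delta_0,\delta_0)^m$. The random element $\xi$ is arbitrary, and $c$ is measurable in $\xi$. For a non-integer $a>0$, the $C^a$ norm controls all derivatives up to order $\lfloor a\rfloor$ and the Hölder seminorm, with exponent $a-\lfloor a\rfloor$, of the highest ones.

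**Assumption A.** *There are a non-integer $s>1$ and a constant $L$ such that each function $y_i\mapsto H(x,y)$ has $C^s$ norm at most $L$ on $(-\delta_0,\delta_0)$, for all $x\in X$ and all values of the other coordinates of $y\in Y$.*

**Assumption B.** *There are a non-integer $r>1$, an exponent $q\in(1,\infty]$, a constant $\kappa\ge1$ and a random variable $K\ge1$ such that, almost surely, each $c_i(\cdot,\xi)$ is differentiable and $\|\nabla_xc_i(\cdot,\xi)\|_{C^{r-1}(X)}\le K$. Moreover, $\Pr\{K>t\}\le(\kappa/t)^q$ for all $t>0$. For $q=\infty$ this means $K\le\kappa$.*

If $m=1$, or if the constraints are independent, Assumption A holds when their marginal densities are uniformly $C^{s-1}$ near zero. The tail bound in Assumption B follows from $\mathrm E K^q<\infty$. With $1/\infty=0$, define $\sigma^*$ by

$$\frac1{\sigma^*}=\max\left\{\frac1s+\frac1q,\ \frac1r\left(1+\frac1{sq}\right)\right\}. \tag{3}$$

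Both assumptions are in force throughout Sections 2.1, 2.2 and 3. We write $X'$ and $Y'$ for open boxes with closures in $X$ and $Y$. Constants $C$ may depend on the dimensions, the exponents, $L$, $\kappa$, the boxes and the fixed kernels.

We use three classical facts, in which $\sigma>0$ is a non-integer.

- **(F1)** A trigonometric polynomial $P$ of degree at most $\nu$ satisfies $|P(\theta)|\le e^{\nu|\operatorname{Im}\theta|}\sup_{\mathbb R}|P|$ for complex $\theta$. This follows from the maximum principle.
- **(F2)** Suppose that, for every $N\ge1$, a $2\pi$-periodic function $g$ is uniformly within $AN^{-\sigma}$ of a trigonometric polynomial of degree at most $N$. Then $\|g\|_{C^\sigma}\le C(A+\sup|g|)$. This is Bernstein's inverse theorem (DeVore and Lorentz 1993, Chapter 7).
- **(F3)** Suppose that a function on an open box has $C^\sigma$ norm at most $A$ in each variable separately, uniformly in the others. Then its joint $C^\sigma$ norm on any compactly contained box is at most $CA$ (Nikol'skii 1975, Krantz 1983).

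The first lemma controls samples near the boundary of the feasible event.

**Lemma 1.** *Let $Z=\min_i\{c_i(x,\xi)+y_i\}$, where $x\in X$ and $y\in Y'$. For every $\varepsilon>0$, every event $B$ and every $0<p<q$,*

$$\Pr\{|Z|\le\varepsilon\}\le C\varepsilon,\qquad \mathrm E[K^p1_B]\le C\Pr(B)^{1-p/q}.$$

*Proof.* For small $\varepsilon$, Assumption A gives

$$\Pr\{|Z|\le\varepsilon\}\le H(x,y+\varepsilon\mathbf1)-H(x,y-2\varepsilon\mathbf1)\le3mL\varepsilon.$$

Enlarging $C$ covers all other $\varepsilon$. The second bound is clear if $q=\infty$. Otherwise,

$$\mathrm E[K^p1_B]\le\int_0^\infty pt^{p-1}\min\{\Pr(B),(\kappa/t)^q\}\,dt=C\Pr(B)^{1-p/q}.\qquad\square$$

Fix a real even Schwartz function $\phi$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Then $\int\phi=1$, and all moments of $\phi$ of positive integer order vanish. Put

$$\Phi(t)=\int_{-\infty}^t\phi(z)\,dz,\qquad S(w)=\prod_{i=1}^m\Phi(w_i).$$

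**Lemma 2.** *The function $S$ is entire, and*

$$|S(w)|\le C\exp\Big(\sum_i|\operatorname{Im}w_i|\Big),\qquad w\in\mathbb C^m, \tag{4}$$

$$\|\nabla S(w)\|\le C\big(1+|\min_iw_i|\big)^{-2},\qquad w\in\mathbb R^m. \tag{5}$$

*For $x\in X$, $y\in Y'$ and $\lambda\ge1$,*

$$\big|\mathrm E\,S(\lambda(c(x,\xi)+y))-H(x,y)\big|\le C\lambda^{-s}. \tag{6}$$

*Proof.* By Fourier inversion, $\phi$ is entire and $|\phi(z)|\le Ce^{|\operatorname{Im}z|}$. Integrating vertically from the real axis gives the same bound for $\Phi$, and hence (4).

Next, $\partial_iS(w)=\phi(w_i)\prod_{j\ne i}\Phi(w_j)$, and all factors are bounded for real $w$. If $\min_jw_j\ge0$, the decay of $\phi(w_i)$ gives (5). If the minimum is negative and attained at $j$, then (5) follows from the $j$th factor, because both $\phi$ and $\Phi$ decay rapidly at $-\infty$.

By Fubini's theorem, the expectation in (6) equals

$$\int H(x,y+z/\lambda)\prod_i\phi(z_i)\,dz.$$

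Write $H(x,y+z/\lambda)-H(x,y)$ as a sum of $m$ increments, changing the coordinates in order. Let $\eta$ be the distance from $Y'$ to the boundary of $Y$.

Consider the $i$th increment, and suppose $|z_j|<\eta\lambda$ for all $j<i$. By Taylor's theorem, it is a polynomial in $z_i/\lambda$ without constant term, plus $O(|z_i/\lambda|^s)$. This remainder bound extends to $|z_i|\ge\eta\lambda$, since $0\le H\le1$ and the polynomial has bounded coefficients and degree below $s$. The polynomial integrates to zero against $\phi(z_i)$, and the remainder contributes $O(\lambda^{-s})$. The remaining values of $z_1,\ldots,z_{i-1}$ contribute $O(\lambda^{-s})$ by the decay of $\phi$. □

We also need an approximation of a sample path that stays nearly real in a complex strip. The logarithm in the width of the strip is what allows us to reach the exponent $\sigma^*$ itself.

**Lemma 3.** *Let $\Gamma$ be real and $2\pi$-periodic, with $\|\Gamma'\|_{C^{r-1}}\le A$. For $N=1,2,4,\ldots$, put*

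$$T_N(\theta)=\int\Gamma(\theta+z/N)\phi(z)\,dz,\qquad b_N=\frac{r-1}{2}\cdot\frac{\log N}{N}.$$

*Then $T_N$ is a real trigonometric polynomial of degree below $N$, and*

$$\sup_{\mathbb R}|T_N-\Gamma|\le CAN^{-r},\qquad |\operatorname{Im}T_N(\theta)|\le CAb_N\quad\text{for }|\operatorname{Im}\theta|\le b_N.$$

*Proof.* The degree bound follows from the Fourier support of $\phi$. Taylor's theorem and the vanishing moments give the first estimate. Applied to $\Gamma'$, they also give $\sup_{\mathbb R}|T_\nu'-\Gamma'|\le CA\nu^{1-r}$.

Since $T_1$ is constant, $T_N'=\sum_{\nu=2,4,\ldots,N}(T_\nu'-T_{\nu/2}')$. For $\nu\le N$,

$$\frac\nu N\log N\le\log\nu+\frac\nu N\log\frac N\nu\le\log\nu+1.$$

Hence (F1) gives, throughout the strip,

$$|T_N'|\le CA\sum_\nu\nu^{1-r}e^{\nu b_N}\le CA\sum_\nu\nu^{-(r-1)/2}\le CA.$$

Now integrate vertically from the real axis, where $T_N$ is real. □

### 2.2 From Thresholds to Decisions

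**Theorem 1.** *Under Assumptions A and B, let $\sigma\in(0,\sigma^*]$ be a non-integer. Then $\|H\|_{C^\sigma(X'\times Y')}\le C$ for all $X'$ and $Y'$. In particular, $H$ and $h$ are $k$ times continuously differentiable for every integer $k<\sigma^*$.*

*Proof.* Fix $(x_0,y)\in X'\times Y'$ and a coordinate vector $e\in\mathbb R^d$. Let $\eta$ be half the distance from $X'$ to the boundary of $X$, and put

$$x(\theta)=x_0+\eta\cos\theta\,e,\qquad \Gamma(\theta)=c(x(\theta),\xi)+y,\qquad g(\theta)=H(x(\theta),y).$$

Each component of $\Gamma$ satisfies Lemma 3 with $A=CK$. Let $T_N$ be the vector of the resulting approximations. For $N=2,4,8,\ldots$, choose

$$\lambda=N^{\sigma/s},\qquad M=\kappa N^{\sigma/q}.$$

Assumption B and (3) give

$$\lambda^{-s}=N^{-\sigma},\qquad \Pr\{K>M\}\le N^{-\sigma},\qquad \lambda M\le\kappa N,\qquad \lambda^{1/q}N^{-r}\le N^{-\sigma}. \tag{7}$$

Define

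$$g_N(\theta)=\mathrm E\big[1_{\{K\le M\}}S(\lambda T_N(\theta))\big].$$

*Step 1: $g_N$ approximates $g$ on the real axis.* On $\{K\le M\}$, Lemma 3 and (7) give

$$\lambda\|T_N-\Gamma\|\le C\lambda KN^{-r}\le CN^{1-r}\le C.$$

Let $Z=\min_i\Gamma_i(\theta)$. On the segment from $\lambda\Gamma$ to $\lambda T_N$, the smallest coordinate is therefore within $C$ of $\lambda Z$. By (5), on the same event,

$$|S(\lambda T_N)-S(\lambda\Gamma)|\le C\lambda N^{-r}K(1+\lambda|Z|)^{-2}.$$

Lemma 1 with $p=1$ gives

$$\mathrm E\big[K(1+\lambda|Z|)^{-2}\big]\le C\sum_{j\ge0}4^{-j}\,\mathrm E\big[K1_{\{|Z|\le2^j/\lambda\}}\big]\le C\lambda^{1/q-1}.$$

Since $S$ is bounded on $\mathbb R^m$, these estimates together with (6) and (7) yield

$$\sup_{\mathbb R}|g_N-g|\le C\big(\lambda^{1/q}N^{-r}+\Pr\{K>M\}+\lambda^{-s}\big)\le CN^{-\sigma}. \tag{8}$$

*Step 2: $g_N$ is close to a trigonometric polynomial of degree $O(N)$.* Let $|\operatorname{Im}\theta|\le b_N$ and $K\le M$. By Lemma 3, (4) and (7),

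$$|S(\lambda T_N(\theta))|\le C\exp(C\lambda Mb_N)\le CN^{C_1},$$

where $C_1$ is a constant. Thus $g_N$ is periodic, holomorphic in the open strip, and bounded there by $CN^{C_1}$. Shifting the contour bounds its $l$th Fourier coefficient by $CN^{C_1}e^{-b_N|l|}$.

For a positive integer $D$, deleting the frequencies $|l|>DN$ changes $g_N$ on the real axis by at most

$$CN^{C_1}b_N^{-1}e^{-DNb_N}\le CN^{C_1+1-D(r-1)/2}.$$

Fix $D$ so large that the last exponent is at most $-\sigma$. By (8), $g$ is then within $CN^{-\sigma}$ of a trigonometric polynomial of degree at most $DN$.

*Step 3: conclusion.* Best approximation errors decrease with the degree, and $0\le g\le1$. The bound for dyadic $N$ therefore implies the hypothesis of (F2), so $\|g\|_{C^\sigma}\le C$.

Since $\arccos$ is smooth on $[-1/2,1/2]$, the function $t\mapsto H(x_0+te,y)$ has $C^\sigma$ norm at most $C$ on $|t|\le\eta/2$. The bound is uniform in $x_0$, $y$ and $e$. Since $\sigma\le s$, Assumption A gives the corresponding bound in each $y_i$. The boxes were arbitrary, so (F3) finishes the proof. □

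If $q=\infty$ and $r\ge s$, then $\sigma^*=s$. For such sample paths, Theorem 1 is an equivalence: $H$ is locally $C^s$ in $(x,y)$ if and only if Assumption A holds on every smaller box.

### 2.3 Sharpness of the Exponent

**Theorem 2.** *For all non-integers $s,r>1$ and all $q\in(1,\infty]$, there is an instance with $d=m=1$ and $X=Y=(-1/2,1/2)$ that satisfies Assumptions A and B and*

$$h(x)=h(0)\quad\text{for }x\le0,\qquad \limsup_{x\downarrow0}\frac{h(x)-h(0)}{x^{\sigma^*}}>0. \tag{9}$$

*This $h$ is not $C^\sigma$ near zero for any $\sigma>\sigma^*$, and it has no $k$th derivative at zero for any integer $k\ge\sigma^*$. If the first term attains the maximum in (3), the constraint can be taken to be $c(x,\xi)=\xi_1+x\xi_2$.*

*Proof.* Under (9), every Taylor polynomial of $h$ at zero is constant. Taylor's theorem then gives both assertions about smoothness. It remains to construct the instances.

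We use the following estimate. Let $\Lambda_j\ge1$ be an increasing geometric sequence, and let $a>0$ be a non-integer. If the functions $F_j$ and their derivatives up to order $\lfloor a\rfloor+1$ are uniformly bounded, then

$$\Big\|\sum_j\Lambda_j^{-a}F_j(\Lambda_j\,\cdot)\Big\|_{C^a}\le C. \tag{10}$$

Indeed, the series may be differentiated $\lfloor a\rfloor$ times. With $\beta=a-\lfloor a\rfloor$, an increment of length $t$ of the last derivative is at most $C\sum_j\Lambda_j^{-\beta}\min(1,\Lambda_jt)\le Ct^\beta$.

Write $\sigma=\sigma^*$, $\rho_j=2^{-j}$ and $\lambda_j=\rho_j^{-\sigma/s}$ for $j\ge1$.

*Case 1: $1/\sigma=1/s+1/q$.* Put $M_j=\rho_j^{-\sigma/q}$, so that $\lambda_jM_j=1/\rho_j$. Let $\Pr\{J=j\}=\gamma\rho_j^\sigma$, where $\gamma$ is the normalizing constant. Let $U\in[1/2,1]$ be independent of $J$, with an infinitely differentiable distribution function $F$. Set

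$$c(x,\xi)=xM_J-U/\lambda_J.$$

Then

$$H(x,y)=\gamma\sum_j\lambda_j^{-s}F(\lambda_jy+x/\rho_j),$$

so (10) gives Assumption A. Assumption B holds with $K=M_J$. Indeed, $\Pr\{M_J\ge M_j\}\le C\rho_j^\sigma=CM_j^{-q}$ if $q<\infty$, and $M_J=1$ if $q=\infty$. Finally, $h(x)=0$ for $x\le0$, and $h(\rho_j)\ge\gamma\rho_j^\sigma$.

*Case 2: $r=\sigma+\sigma/(sq)$.* Choose smooth functions $\chi$ and $\psi$ with values in $[0,1]$. Let $\chi$ be supported in $(1/2,1)$ with $\chi(3/4)=1$. Let $\psi$ be supported in $[-1,1]$ and equal one on $[-1/2,1/2]$. For $\xi$ uniform on $[-1,1]$, set

$$c(x,\xi)=\xi+\sum_{j\ge j_0}\rho_j^\sigma\chi(x/\rho_j)\psi(\lambda_j\xi).$$

The $j$th term vanishes unless $\lambda_j\le1/|\xi|$, and in that case

$$\rho_j^\sigma=\rho_j^r\lambda_j^{1/q}\le\rho_j^r|\xi|^{-1/q}.$$

By (10), Assumption B holds with $K=C|\xi|^{-1/q}$.

For each $x$, at most one factor $\chi(x/\rho_j)$ is nonzero. If none is, then $H(x,y)=(1+y)/2$. Otherwise put $\tau=\lambda_j^{1-s}\chi(x/\rho_j)$. Then

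$$\lambda_jc=R_\tau(\lambda_j\xi),\qquad R_\tau(w)=w+\tau\psi(w).$$

Choose $j_0$ so large that always $\tau\le1/2$ and $\tau\sup|\psi'|\le1/2$. The map $R_\tau$ is then an increasing diffeomorphism, equal to the identity outside $[-1,1]$. Its inverse is $w-\tau\psi_\tau(w)$, where $\psi_\tau=\psi\circ R_\tau^{-1}$ has each derivative bounded uniformly in $\tau$. Therefore

$$H(x,y)=\tfrac12\big[1+y+\lambda_j^{-s}\chi(x/\rho_j)\psi_\tau(-\lambda_jy)\big],$$

and (10) gives Assumption A. Since $R_\tau(-\tau)=0$, we have $\psi_\tau(0)=1$. Hence

$$h(x)=\tfrac12+\tfrac12\sum_{j\ge j_0}\rho_j^\sigma\chi(x/\rho_j),$$

which satisfies (9). □

## 3 Analysis of Gradient and Hessian

Let $k$ be an integer with $1\le k<\sigma^*$. By (3), $k<r$ and $k<q$. The sample paths are thus $k$ times continuously differentiable, and $\mathrm EK^k<\infty$. We write $\partial_u$ for differentiation in $x$ along a unit vector $u$.

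### 3.1 A Closed Form of Every Order

**Theorem 3.** *Under Assumptions A and B, let $1\le k<\sigma^*$. For each $x\in X$, the following identity holds between distributions in $y\in Y$:*

$$\partial_u^kH(x,y)=\sum_\pi\ \sum_{\iota:\pi\to\{1,\ldots,m\}}\Big(\prod_{B\in\pi}\partial_{y_{\iota(B)}}\Big)\mathrm E\Big[1_{\{c+y\ge0\}}\prod_{B\in\pi}\partial_u^{|B|}c_{\iota(B)}\Big]. \tag{11}$$

*Here $\pi$ ranges over the partitions of $\{1,\ldots,k\}$, and $\iota$ assigns a constraint to each block. The sum on the right is a continuous function of $y$, and its value at zero is $\partial_u^kh(x)$.*

*Proof.* Take $\omega\in C_c^\infty(Y)$, and put

$$\Omega(w)=\int1_{\{w+y\ge0\}}\omega(y)\,dy=\int_{z\ge0}\omega(z-w)\,dz.$$

For each multi-index $\nu$, the derivative

$$\partial^\nu\Omega(w)=(-1)^{|\nu|}\int1_{\{w+y\ge0\}}\partial^\nu\omega(y)\,dy \tag{12}$$

is bounded. Fubini's theorem gives $\int H(x,y)\omega(y)\,dy=\mathrm E\,\Omega(c(x,\xi))$.

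Apply $\partial_u^k$ to both sides. On the left it passes under the integral by Theorem 1. On the right it passes under the expectation, since the derivatives up to order $k$ are bounded by $CK^k$. The chain rule gives

$$\partial_u^k\Omega(c)=\sum_{\pi,\iota}\Big[\Big(\prod_{B\in\pi}\partial_{\iota(B)}\Big)\Omega\Big](c)\prod_{B\in\pi}\partial_u^{|B|}c_{\iota(B)}.$$

Substituting (12) yields (11) tested against $\omega$. The left side of (11) is continuous by Theorem 1. □

For $\sigma^*>2$, the case $k=2$ reads

$$\nabla^2h(x)=\Big\{\sum_i\partial_{y_i}\mathrm E\big[\nabla_x^2c_i\,1_{\{c+y\ge0\}}\big]+\sum_{i,j}\partial_{y_i}\partial_{y_j}\mathrm E\big[\nabla_xc_i\nabla_xc_j^T1_{\{c+y\ge0\}}\big]\Big\}\Big|_{y=0}. \tag{13}$$

When the summands are individually continuous and the densities exist, conditioning turns (13) into the Hessian formula of Hong and Jiang (2017, Theorem 2). The algebra behind (11) is the usual chain rule. What Theorem 1 adds is that the sum can be evaluated at the prescribed threshold. In general one must sum before evaluating, as Section 4.3 shows.

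### 3.2 The Gradient Term by Term

For the gradient, each summand is regular on its own. Fix $x\in X$, and put

$$G_i(y)=\mathrm E\big[\nabla_xc_i\,1_{\{c+y\ge0\}}\big].$$

**Theorem 4.** *Under Assumptions A and B, let $\sigma^*>1$, and let $q>2$ or $m=1$. Then each $\partial_{y_i}G_i$ exists and is continuous on $Y$, and*

$$\nabla h(x)=\sum_i\partial_{y_i}G_i(0).$$

*If the $c_i$ have densities near zero, then each function*

$$t\mapsto f_{c_i}(t)\,\mathrm E\Big[\nabla_xc_i\prod_{j\ne i}1_{\{c_j\ge0\}}\,\Big|\,c_i=t\Big] \tag{14}$$

*has a version that is continuous near zero, and (2) holds with these versions.*

*Proof.* Lemma 1 shows that $G_i$ is continuous. For the first assertion it therefore suffices, by Theorem 3, to show that the distribution $\partial_{y_i}G_i$ is a continuous function. If $m=1$, this is part of Theorem 3.

Let $m\ge2$ and $q>2$. Since $1/s+1/q<1$, there is $s'\in(1,2)$ with $s'\le s$ and $s'(1-1/q)>1$. Choose $\beta$ with

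$$0<\beta<\min\{s'(1-1/q)-1,\ \sigma^*-1\}.$$

Let $A_i^\delta(y)$ be the average of the distribution $\partial_{y_i}G_i$ over $y+[0,\delta]^m$. Explicitly, it is the mean of

$$\delta^{-1}\big[G_i(y+z+\delta e_i)-G_i(y+z)\big]$$

over $z\in[0,\delta]^m$ with $z_i=0$. It is continuous in $y$. We claim that, locally uniformly in $y$ and for small $\delta$,

$$\|A_i^\delta(y+\delta e_l)-A_i^\delta(y)\|\le C\delta^\beta\qquad\text{for all }i,l. \tag{15}$$

First let $l\ne i$. The mixed difference of $1_{\{c+y\ge0\}}$ with steps $\delta e_i$ and $\delta e_l$ is the indicator of an event. The probability of this event is the corresponding mixed difference of $H$. That difference is $O(\delta^{s'})$, because $H(x,\cdot)$ is locally $C^{s'}$ by (F3). Lemma 1 then bounds the left side of (15) by $C\delta^{s'(1-1/q)-1}$.

Now let $l=i$. By Theorem 3, $\sum_jA_j^\delta$ is the cube average of $\nabla_xH$, which is locally $\beta$-Hölder by Theorem 1. Its increment along $\delta e_i$ is thus $O(\delta^\beta)$. We have just bounded the increments of all terms with $j\ne i$, and subtracting them proves (15).

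Dividing a cube into $2^m$ equal cubes gives

$$A_i^{2\delta}(y)=2^{-m}\sum_{v\in\{0,1\}^m}A_i^\delta(y+\delta v).$$

By (15), $\|A_i^{2\delta}-A_i^\delta\|\le C\delta^\beta$. Along $\delta=2^{-j}$, the functions $A_i^\delta$ therefore converge locally uniformly. They also converge to $\partial_{y_i}G_i$ as distributions, which proves the required continuity.

Finally, $G_i(-te_i)=\mathrm E[\nabla_xc_i1_{\{c_i\ge t\}}\prod_{j\ne i}1_{\{c_j\ge0\}}]$. Differentiating in $t$ shows that (14) equals $(\partial_{y_i}G_i)(-te_i)$ for almost every $t$ near zero. □

### 3.3 Monte Carlo Method for Computing Derivatives

Since the summands of (11) may cancel, we smooth all constraints with one bandwidth and then differentiate. Fix a non-integer $\sigma\in(k,\sigma^*]$. Take a smooth even kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\ldots,\lfloor\sigma\rfloor$. Let $\Psi(t)$ be its integral over $(-\infty,t]$. For independent copies $\xi_1,\ldots,\xi_n$ of $\xi$, the standard kernel-smoothed sample average is

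$$\widehat h(x)=\frac1n\sum_{\ell=1}^n\prod_{i=1}^m\Psi\big(c_i(x,\xi_\ell)/\delta\big).$$

**Theorem 5.** *Under Assumptions A and B, take $k$ and $\sigma$ as above, and take $p\in(1,2]$ with $kp<q$. For $x\in X'$ and $0<\delta\le\min(1,\delta_0/2)$,*

$$\Big(\mathrm E\big|\partial_u^k\widehat h(x)-\partial_u^kh(x)\big|^p\Big)^{1/p}\le C\Big(\delta^{\sigma-k}+n^{1/p-1}\delta^{1/p-k-k/q}\Big).$$

*Such a $p$ always exists, so the estimator is consistent if $\delta\to0$ slowly enough.*

*Proof.* Write $W$ for one summand of $\partial_u^k\widehat h(x)$, and let $Z=\min_ic_i$. The product defining the summand is locally constant when $|Z|>\delta$. Hence

$$|W|\le C\delta^{-k}K^k1_{\{|Z|\le\delta\}},$$

and Lemma 1 gives $\mathrm E|W|^p\le C\delta^{1-kp-kp/q}$.

Independent centered variables satisfy $\mathrm E|\sum_\ell V_\ell|^p\le2\sum_\ell\mathrm E|V_\ell|^p$ for $1\le p\le2$ (von Bahr and Esseen 1965). This gives the second term of the bound. For the bias,

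$$\mathrm EW=\int\partial_u^kH(x,\delta z)\prod_i\Psi'(z_i)\,dz.$$

By Theorem 1, $\partial_u^kH$ is locally $C^{\sigma-k}$. Taylor's theorem and the vanishing moments give the first term. □

If $q=\infty$ and $r\ge s$, the bandwidth $\delta=n^{-1/(2s-1)}$ gives root mean squared error $O(n^{-(s-k)/(2s-1)})$. This is the classical rate for the $(k-1)$th derivative of a univariate $C^{s-1}$ density (Stone 1980), which is the special case $c=x-\xi$.

## 4 Examples

### 4.1 Sums of Independent Terms

Let $c_i(x,\xi)=\sum_{j=1}^Ja_{ij}(x,\xi_{ij})$, where $J\ge2$ and all $\xi_{ij}$ are independent. Suppose each $a_{ij}(x,\xi_{ij})$ has a density of total variation at most $V$, for every $x\in X$. Suppose also that Assumption B holds for all $r$ and all finite $q$. The densities may have jumps, and $a_{ij}$ need only be measurable in $\xi_{ij}$.

The characteristic function of $c_i$ at frequency $t$ is bounded by $\min\{1,(V/|t|)^J\}$. By Fourier inversion and independence, Assumption A holds for every non-integer $s\in(1,J)$. Theorem 1 shows that $h$ is $J-1$ times continuously differentiable. Thus three terms per constraint suffice for a Hessian, for every $m$.

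This order is exact. If $c=x-\xi_1-\cdots-\xi_J$ with independent terms uniform on $[0,1]$, then $h(x)=\max(x,0)^J/J!$ near zero.

### 4.2 Pointwise Assumptions Are Not Enough

Let $m=1$ and $c=U+xV$, where $U$ is uniform on $[-1,1]$. Given $U\ge0$, let $V$ be uniform on $\{\pm1\}$. Given $U<0$, let $V$ be uniform on $\{\pm1/5,\pm7/5\}$. In both cases $V$ has mean zero and second moment one.

At $x=0$, the density of $c$ and the first two moments of $V$ given $c=t$ are constant near $t=0$. For $0<|x|<1/2$, they are constant on $|t|<|x|/5$, since $t-xv$ keeps its sign there for each possible value $v$. All variables are bounded. Hence Assumptions 1–5 of Hong and Jiang (2017) hold at every $|x|<1/2$.

However, the feasible event gains probability $|x|/5$ from $\{U<0\}$ and loses $|x|/4$ from $\{U\ge0\}$. Therefore

$$h(x)=\frac12-\frac{|x|}{20}.$$

Their interchange assumption thus cannot simply be omitted. Assumption A excludes this example because it requires one neighborhood of thresholds for all $x$.

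### 4.3 Cancellation in the Hessian

Let $\xi$ be standard normal in $\mathbb R^2$, and put $a=1_{\{\|\xi\|>\sqrt2\}}$. With $R(\theta)$ denoting rotation by $\theta$, set

$$c(x,\xi)=R(ax)\xi+(1+x)(1,1)^T.$$

Conditioning on $\|\xi\|$ shows that $R(ax)\xi$ is standard normal. Assumptions A and B therefore hold for all $s$, all $r$ and all finite $q$, so (13) and Theorem 5 apply.

At $x=0$, the vector $c$ determines $\xi$, and

$$\partial_xc_1\,\partial_xc_2=(1-a\xi_2)(1+a\xi_1).$$

As $c\to0$, that is, as $\xi\to(-1,-1)$, this product tends to one from inside the circle $\|\xi\|=\sqrt2$ and to zero from outside. So $\mathrm E[\partial_xc_1\partial_xc_2\mid c]$ has no version continuous at the origin, and Assumption 5 of Hong and Jiang fails. The mixed summands of (13) are discontinuous, although the full sum is smooth.

## 5 Conclusions

Uniform Hölder smoothness in the thresholds, together with smooth sample paths whose norms satisfy a tail bound, guarantees smoothness of a joint probability function in the decision. The optimal exponent is given by (3). Every derivative of lower order has the distributional closed form (11) and can be estimated from samples.

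We leave two questions open. One is whether the condition $q>2$ in Theorem 4 can be removed when $m\ge2$. The other is the optimal estimation rate for finite $q$, for which Theorem 5 gives only an upper bound.
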